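\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\FF}{\mathcal F}
\newcommand{\Sop}{\mathcal S}
\newcommand{\MM}{\mathcal M}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bfseries Slow-State Stabilization of a Heterodirectional (1D, 2D) PDE Pair:
A Polynomial Time-Scale Threshold, and None for Generic Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A boundary-actuated transport PDE is coupled with a counterconvecting PDE in two spatial
dimensions, which transports, and possibly diffuses, in an internal coordinate. Krstic
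stabilized this pair, with zero inflow into the two-dimensional subsystem, by static feedback of
the one-dimensional state. His threshold on the time-scale ratio $\delta$ is doubly exponentially
small in the coupling strength $G$. For the same plants and the same form of feedback, with a gain
designed at the known $\delta$, we raise the threshold to the order $1/(G\ln G)$, uniformly in the
diffusion coefficient on bounded ranges. The dependence on $\delta$ is necessary: in an example,
no single gain works for all $\delta$ up to a threshold larger than $e^{-\sqrt G/2}$ when $G$ is
large. Further, for every $\delta>0$ and every decay rate, a static gain exists for an $L^2$-open
and dense set of coupling coefficients, also in the presence of a boundary coupling. Exceptional
plants, which no static gain stabilizes, exist at equal speeds. If the one-dimensional state may
be read with a position-dependent delay, every plant of the class is stabilized in finite time for
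every $\delta>0$.
\end{abstract}

\section{Introduction}

\subsection{Open problem: how much time-scale separation is needed}
Backstepping stabilizes $2\times2$ \cite{CVKB}, $n+1$ \cite{DVK}, and $n+m$ \cite{HDVK} hyperbolic
systems from one boundary; see \cite{HO} for a recent survey. It extends to ensembles and continua
\cite{AK,HB1,HB2} and to multidimensional systems with collinear velocities \cite{Bel}. A related
approach converts a hyperbolic system into an integral difference equation \cite{AD} and
stabilizes that equation by a controller with memory \cite{BAB1,BAB2}. These designs feed back the
entire state or are dynamic. Singular perturbation permits a design that disregards the fast
state, at the price of a smallness condition; \cite{RAK,WF} are recent instances for PDEs.

Our starting point, and the closest result known to us, is Krstic's theorem \cite[Theorem~1]{K}
for the pair
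\begin{align}
 u_t&=u_x+\int_0^Dc(x,z)v(x,z,t)\,dz,\label{eq:u}\\
 \delta v_t+\Lambda(x)v_x+\nu(x,z)v_z-\varepsilon v_{zz}
 &=d(x,z)v+b(x,z)u+\int_0^D\theta(x,z,\zeta)v(x,\zeta,t)\,d\zeta,\label{eq:v}
\end{align}
actuated through $u(1,t)=U(t)$. His feedback has the form
\begin{equation}
 U(t)=\int_0^1K(\xi)u(\xi,t)\,d\xi,\label{eq:static}
\end{equation}
so the two-dimensional field $v$ is neither measured nor estimated. The gain is the backstepping
gain \cite{KS} of the reduced plant $u_t=u_x+\int_0^xf(x,\xi)u\,d\xi$, obtained at $\delta=0$.
Stability is proved for $\delta$ below a threshold that carries the factor $\exp(-e^{\bar f})$,
where $\bar f$ is a bound on $|f|$ (Remark~\ref{rem:compare}). A boundary coupling from $u$ into
$v$ is left open in \cite[Section~7]{K}.

This paper asks how much of the restriction on $\delta$ is due to the gain, and how much to the
structure \eqref{eq:static}.

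\subsection{Solution idea}
We shear time along the characteristics of $v$. In the new time the quasi-steady elimination of
$v$ is exact for every $\delta$, and the solution is parametrized by the outflow trace
$\psi(t)=u(0,t)$. The feedback \eqref{eq:static} becomes a convolution equation for $\psi$ on a
window $(-a,1)$, where $a$ is the transit time of $v$. The gain assigns the convolution kernel
freely on $(0,1)$ and thereby determines it on $(-a,0)$.

The choice that imitates backstepping is the zero kernel on $(0,1)$. The remainder on $(-a,0)$ is
then controlled only by the exponentially large open-loop growth. We take instead the kernel of a
minimum-phase high-pass filter, whose attenuation at each frequency offsets the open-loop growth
at that frequency. The remainder is carried by the time-reversed filter. The two filters have the
same modulus on the boundary of the stability half-plane, so their exponentially small values
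cancel in the stability test.

Several ingredients are borrowed. Parametrization by a boundary trace is the hyperbolic controller
form of Russell \cite{R} and of Woittennek and Rudolph \cite{WR}; see also \cite{AD}. The bound that
confines the unstable frequencies comes from the derivative absorption lemma of \cite{K}.
Interpolation at the open-loop poles, used in Section~\ref{sec:all}, is a classical device
\cite{YBL}, and the obstructions in Section~\ref{sec:example} are arguments of Hermite--Biehler
type \cite{L}. Decay rates logarithmic in a small parameter appear in \cite{GPR}.

\paragraph{Contributions.}
\begin{itemize}
\item Under the hypotheses of \cite{K}, a $\delta$-dependent feedback \eqref{eq:static} stabilizes
the pair for all $\delta$ below a threshold $\Delta$ of order $1/(G\ln G)$, at the rate
$\ln(\Delta/\delta)$. Here $G$ measures the strength of the coupling (Theorem~\ref{thm:main}).
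\item For every $\delta>0$ and every rate, a feedback \eqref{eq:static} exists for an $L^2$-open
and dense set of coefficients $c$. The boundary coupling is allowed (Theorem~\ref{thm:generic}).
\item Retarded feedback of $u$ alone stabilizes every plant of the class in finite time, for every
$\delta>0$ (Theorem~\ref{thm:retarded}).
\item An example shows that the gain in the first result must depend on $\delta$, and that the
second result does not extend to all $c$ (Proposition~\ref{prop:example}).
\end{itemize}

\paragraph{Terminology.}
We call $u$ the \emph{slow state} even when $\delta$ is not small. A \emph{static gain} is a real
$K\in L^2(0,1)$, used in \eqref{eq:static}. It \emph{achieves the rate} $\alpha>0$ if, for some $M$
and all initial data,
\begin{equation}
 \|u(t)\|+\|v(t)\|\le Me^{-\alpha t}\big(\|u_0\|+\|v_0\|\big),\qquad t\ge0.\label{eq:rate}
\end{equation}

\paragraph{Notation.}
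We write $H:=L^2(0,D)$ and regard functions of $(x,z)$ as $H$-valued functions of $x$. An unmarked
norm is an $L^2$ norm, and $\langle\cdot,\cdot\rangle$ is the integral of the product, without
conjugation. A hat denotes the Laplace transform over $(0,\infty)$, and $(Jh)(x):=\int_0^xh$.

\section{Problem Formulation}
Equations \eqref{eq:u}, \eqref{eq:v} hold for $(x,z)\in(0,1)\times(0,D)$, with real coefficients,
$\delta>0$, and $\varepsilon$ in a fixed interval $[0,\bar\varepsilon]$. The initial data
$(u_0,v_0)$ are square integrable, and the boundary conditions are
\begin{gather}
 u(1,t)=U(t),\qquad v(0,z,t)=b_0(z)u(0,t),\label{eq:bc}\\
 (\nu v-\varepsilon v_z)|_{z=0}=0,\qquad \varepsilon v_z|_{z=D}=0.\label{eq:zbc}
\end{gather}
For $b_0=0$ this is the plant of \cite{K}, and the following is the hypothesis made there.

\begin{assumption}\label{as}
On their closed domains, $\Lambda$ and $\nu$ are positive and $C^1$; $b$ is $C^1$, and $C^2$ in $z$
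uniformly in $x$; and $c,d,\theta$ are continuous. Moreover, $b_0\in H$.
\end{assumption}

Let $\Phi(x,\xi)$, $\xi\le x$, be the solution operator on $H$ of
$\Lambda V_x=\varepsilon V_{zz}-\nu V_z+dV+\int\theta V$ under \eqref{eq:zbc}, and put
$B:=b/\Lambda$. We use two results of \cite{K}, valid under Assumption~\ref{as} with constants
$M_\Phi,M_P,A_P$ that are explicit there and independent of $c$ and of
$\varepsilon\in[0,\bar\varepsilon]$.
\begin{itemize}
\item \cite[Lemma~6]{K}: $\Phi$ is a strongly continuous evolution family, with
$\|\Phi(x,\xi)\|\le M_\Phi$ and $\|\Phi(x,\xi)B(\xi)\|_H\le M_P$.
\item \cite[Lemma~2]{K}: if $h\in H^1(0,1)$ and $h(0)=0$, then the function
$x\mapsto\int_0^x\Phi(x,\xi)B(\xi)h'(\xi)\,d\xi$ has norm at most $A_P\|h\|$ in $L^2(0,1;H)$.
\end{itemize}
Define
\begin{gather*}
 f(x,\xi):=\langle c(x),\Phi(x,\xi)B(\xi)\rangle,\qquad
 g(x):=\langle c(x),\Phi(x,0)b_0\rangle,\\
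 (\FF h)(x):=\int_0^xf(x,\xi)h(\xi)\,d\xi .
\end{gather*}
A \emph{coupling strength} is any number $G\ge3$ such that, for all
$\varepsilon\in[0,\bar\varepsilon]$,
\begin{equation}
 |f|\le G,\qquad \|\FF h\|\le G\|Jh\|\quad\text{for all }h\in L^2(0,1).\label{eq:G}
\end{equation}
With $M_C:=\sup_x\|c(x)\|_H$, the two quoted results show that one may take
$G=\max\{3,M_CM_P,M_CA_P\}$.

Solutions are understood along characteristics. Extend $u_0$ by $u_0(r):=U(r-1)$ for $r>1$. A mild
solution is a pair $(u,v)$, continuous in time with values in $L^2$, such that
\begin{align}
 u(x,t)&=u_0(x+t)+\int_x^{\min\{1,x+t\}}\langle c(\xi),v(\xi,t+x-\xi)\rangle\,d\xi,
 \label{eq:mildu}\\
 v(x,t)&=\Phi(x,0)b_0\,\psi(t-\tau(x))
 +\int_0^x\Phi(x,\xi)B(\xi)\,u(\xi,t-\tau(x)+\tau(\xi))\,d\xi .\label{eq:mildv}
\end{align}
Here $\psi(t)=u(0,t)$ is given by \eqref{eq:mildu} at $x=0$, and
\begin{equation}
 \tau(x):=\delta\int_0^x\frac{d\xi}{\Lambda(\xi)},\qquad a:=\tau(1),\qquad
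 \gamma(x):=x+\tau(x).
\end{equation}
Formula \eqref{eq:mildv} applies for $t>\tau(x)$. For $t<\tau(x)$ its first term is replaced by
$\Phi(x,x_0)v_0(x_0)$ and its lower limit by $x_0$, where $\tau(x_0)=\tau(x)-t$. Every closed loop
in this paper has a unique mild solution (Lemma~\ref{lem:wp} in the appendix).

\section{Exact Reduced Model}\label{sec:reduced}
Introduce the sheared state $y(x,t):=u(x,t+\tau(x))$. By \eqref{eq:mildv}, for $t>0$,
\[
 \langle c(x),v(x,t+\tau(x))\rangle=(\FF y)(x,t)+g(x)\psi(t).
\]
Thus $y$ solves the one-dimensional equation $\gamma'y_t=y_x+\FF y+g\psi$, with no error term.
Precisely, \eqref{eq:mildu} gives
\begin{equation}
 y(x,t)=\psi(t+\gamma(x))-\int_0^x(\FF y+g\psi)\big(\eta,\,t+\gamma(x)-\gamma(\eta)\big)\,d\eta .
 \label{eq:y}
\end{equation}
By Lemma~\ref{lem:param} in the appendix, \eqref{eq:y} has for each $\psi$ the unique solution
\begin{equation}
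 y(x,t)=\psi(t+\gamma(x))+\int_0^{\gamma(x)}p(x,r)\psi(t+r)\,dr,\label{eq:param}
\end{equation}
where $p$ is real and $|p|\le\bar p:=(\|f\|_\infty+\|g\|_\infty)\cosh\sqrt{\|f\|_\infty}$.

Put $S(x,r):=p(x,r+\tau(x))$ for $-\tau(x)<r<x$, and $S:=0$ elsewhere. Define
$\Sop:L^2(-a,1)\to L^2(0,1)$ by
\[
 (\Sop\psi)(x):=\psi(x)+\int_{-\tau(x)}^xS(x,r)\psi(r)\,dr .
\]
Undoing the shear, we find for $t>a$
\begin{equation}
 u(\cdot,t)=\Sop\,\psi(t+\cdot),\qquad U(t)=\psi(t+1)+\int_{-a}^1S(1,r)\psi(t+r)\,dr.
 \label{eq:window}
\end{equation}
Write $\psi_-$ for the restriction of $\psi$ to $(-a,0)$. On $(0,1)$ the operator $\Sop$ is of
Volterra type of the second kind, so
\begin{equation}
 \psi\mapsto(\psi_-,\Sop\psi)\ \text{ is an isomorphism of $L^2(-a,1)$ onto }
 L^2(-a,0)\times L^2(0,1).\label{eq:iso}
\end{equation}

For $s\in\mathbb C$ let $\varphi(x,s):=e^{sx}+\int S(x,r)e^{sr}dr$. By \eqref{eq:y}, the function
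$m(x,s):=e^{-sx}\varphi(x,s)$ solves
\begin{equation}
 m(x,s)=1-\int_0^x\Big[\int_0^\eta e^{-s(\gamma(\eta)-\gamma(\xi))}f(\eta,\xi)m(\xi,s)\,d\xi
 +e^{-s\gamma(\eta)}g(\eta)\Big]d\eta .\label{eq:m}
\end{equation}
The characteristic function of a static gain $K$ is
\begin{equation}
 \chi_K(s):=\varphi(1,s)-\langle K,\varphi(\cdot,s)\rangle=e^s+\int_{-a}^1n_K(r)e^{sr}dr,
 \qquad n_K:=S(1,\cdot)-\Sop^*K .\label{eq:chi}
\end{equation}
In every half-plane $\re s\ge-\alpha$, the Riemann--Lebesgue lemma gives $e^{-s}\chi_K(s)\to1$ as
$|s|\to\infty$. Hence $\chi_K$ has finitely many zeros there. If it has none, then
$\mu_K:=\inf_{\re s\ge-\alpha}|e^{-s}\chi_K(s)|$ is positive.

\begin{lemma}[Stability test]\label{lem:test}
If $\chi_K$ has no zero in $\re s\ge-\alpha$, then $K$ achieves the rate $\alpha$. The constant $M$
depends on $\varepsilon$ only through upper bounds on $\|K\|$ and $1/\mu_K$. If $\chi_K$ has a zero
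in $\re s\ge0$, then some solution does not tend to zero.
\end{lemma}

\begin{proof}
Extend $\psi$ by zero to $t<0$, and put $j(t):=\psi(t)+\int n_K(r)\psi(t-1+r)\,dr$. By
\eqref{eq:static} and \eqref{eq:window}, $j$ vanishes for $t>1+a$. By Lemma~\ref{lem:wp}, $\|j\|$
is bounded by a multiple of the norm of the initial data. Since
$\hat\psi=\hat\jmath/(e^{-s}\chi_K)$, the Paley--Wiener theorem gives
$\|e^{\alpha t}\psi\|\le\|e^{\alpha t}j\|/\mu_K$. For $t>a$, formulas \eqref{eq:param},
\eqref{eq:window}, and \eqref{eq:mildv} bound $\|u(t)\|+\|v(t)\|$ by a multiple of
$\|\psi\|_{L^2(t-a,\,t+1+a)}$. The times $t\le a$ are covered by Lemma~\ref{lem:wp}. This proves
\eqref{eq:rate}.

If $\chi_K(s)=0$, then $u=e^{st}\varphi(x,s)$, with $v$ given by \eqref{eq:mildv} for all real $t$,
is a complex solution of the closed loop. For $\re s\ge0$, its real and imaginary parts do not both
tend to zero.
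\end{proof}

\section{Main Results}
Put $\ell:=\|1/\Lambda\|_\infty+\|(1/\Lambda)'\|_\infty$.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C_0>0$ with the following property. Let Assumption~\ref{as} hold
with $b_0=0$, let $G$ be a coupling strength, and set
\begin{equation}
 \Delta:=\frac{c_0}{\ell\,G\ln G}.\label{eq:Delta}
\end{equation}
For every $0<\delta<\Delta$, every $0<\alpha\le\ln(\Delta/\delta)$, and every
$\varepsilon\in[0,\bar\varepsilon]$, there is a static gain $K$ that achieves the rate $\alpha$ and
obeys
\[
 \|K\|_{L^1}\le C_0(1+\alpha)^3\,G\ln G .
\]
The gain depends on $\delta$, $\alpha$, and $\varepsilon$. The constant $M$ in \eqref{eq:rate} is
independent of $\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:generic}
Let Assumption~\ref{as} hold, and let $\delta>0$, $\varepsilon\in[0,\bar\varepsilon]$, and
$\alpha>0$ be arbitrary.
\begin{enumerate}
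\item[(a)] If $c(x,\cdot)=0$ for $x$ in some interval $[1-\eta_0,1]$, $\eta_0>0$, then a static gain
achieves the rate $\alpha$.
\item[(b)] Fix all data except $c$. The coefficients $c$ for which a static gain achieves the rate
$\alpha$ contain a subset of $C([0,1]\times[0,D])$ that is open and dense for the $L^2$ norm.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:retarded}
Let Assumption~\ref{as} hold, and let $\delta>0$ and $\varepsilon\in[0,\bar\varepsilon]$. Let
$K^\sharp$ be the bounded solution of the Volterra equation
\begin{equation}
 \frac{K^\sharp(x)}{\gamma'(x)}+\int_x^1K^\sharp(\xi)\,p(\xi,\gamma(x))\,d\xi=p(1,\gamma(x)).
 \label{eq:Ksharp}
\end{equation}
Apply the feedback
\begin{equation}
 U(t)=\int_0^1K^\sharp(\xi)\,u\big(\xi,\,t-a+\tau(\xi)\big)\,d\xi,\label{eq:retarded}
\end{equation}
with $u$ read as zero at negative times. Then $u(t)=0$ and $v(t)=0$ for all $t\ge1+2a$.
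\end{theorem}

\begin{remark}\label{rem:compare}
In the notation of \cite[Theorem~1]{K}, the threshold there is at most
\[
 \sup_{\lambda,\sigma}\frac{\lambda a_f}{2\beta_1\beta_2}
 \le\frac{\min\Lambda}{M_CA_PM_T}\,e^{-2}
 \le\frac{\min\Lambda}{M_CA_P}\exp\big(-e^{\bar f}\big),\qquad\bar f=M_CM_P .
\]
If $c$ is multiplied by a large factor, $\bar f$ and $G$ grow in proportion to it. That threshold
then decreases doubly exponentially, and \eqref{eq:Delta} decreases almost inverse-linearly. The
comparison concerns strong coupling; we do not optimize $c_0$.
\end{remark}

\begin{remark}\label{rem:b0}
For $b_0\ne0$, every plant also admits a stabilizing static gain when $\delta$ is small. Choose $K$
so that $n_K=0$ on $(0,1)$. This is a Volterra equation, and Gronwall's inequality gives
$|K(r)|\le\bar pe^{\bar p(1-r)}$. Hence $|n_K|\le\bar pe^{\bar p}$ on $(-a,0)$. By \eqref{eq:chi}
and Lemma~\ref{lem:test}, $K$ achieves a positive rate whenever $a\bar pe^{\bar p}<1$. Thus the
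boundary coupling left open in \cite{K} can be treated in $L^2$, for $b_0$ of any size.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}
In this section $g=0$, and $C$ denotes absolute constants that do not depend on $c_0$. Put
\[
 \Gamma:=(1+\alpha)^2G,\qquad E:=\Gamma\ln\Gamma,\qquad\sigma_0:=\sqrt{18\Gamma}.
\]
Then $\alpha\le\sigma_0$ and $E\le C(1+\alpha)^3G\ln G\le Ce^{\alpha/2}G\ln G$. Since
$a\le\delta\ell$ and $\delta\le\Delta e^{-\alpha}$,
\begin{equation}
 aE\le\delta\ell E\le Cc_0e^{-\alpha/2}.\label{eq:small}
\end{equation}
For small $c_0$ we therefore have $a\Gamma\le\frac12$, $a\alpha\le1$, $1\le\gamma'\le2$, and
$|\gamma''|\le1$.

Write $\sigma=\re s$, and let
\[
 \Omega:=\{s:\ \sigma\ge1,\ \sigma|s|\ge\sigma_0^2\}.
\]
This region contains the half-plane $\sigma\ge\sigma_0$. Its boundary consists of the two half-lines
$\sigma=1$, $|s|\ge\sigma_0^2$, and the arc $\sigma|s|=\sigma_0^2$, $1\le\sigma\le\sigma_0$. On the
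arc, $\sigma$ is monotone in $|\im s|$, so the arc has length at most $C\Gamma$.

\subsection{Target filter}

\begin{lemma}[Minimum-phase high-pass filter]\label{lem:filter}
There is a real $w\in L^2(0,1)$ such that $W(s):=1-\int_0^1w(t)e^{-st}dt$ satisfies
\begin{enumerate}
\item[(i)] $\frac12e^{-C\sigma_0}\le|W(s)|\le2$ for $\re s\ge0$;
\item[(ii)] $\|e^{2\sigma_0t}w\|^2\le CE$;
\item[(iii)] $|W(s+\alpha)|\le Ce^{-\sigma}$ for $s\in\partial\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A\ge4$ be an absolute constant, fixed below. Put $n:=\lfloor\log_2\sigma_0\rfloor$,
$N_j:=2^jA^2\sigma_0$, $\beta:=(n+1)A^3\sigma_0^2$, and
\[
 W_\infty(s):=\exp\Big(-\sum_{j=0}^n\frac{A^3\sigma_0^2}{s+N_j}\Big).
\]
For $\re s\ge-N_0/2$, every summand has positive real part. Hence $|W_\infty|\le1$ and
$|1-W_\infty(s)|\le\min\{2,\beta/|\im s|\}$ there. By the Paley--Wiener theorem, $1-W_\infty$ is
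the Laplace transform of a real function $w_\infty$ with $\|e^{N_0t/2}w_\infty\|^2\le2\beta$. Let
$w$ be its restriction to $(0,1)$.

For $\re s\ge0$ we have
\[
 |W_\infty(s)|\ge e^{-2A\sigma_0},\qquad
 |W(s)-W_\infty(s)|\le\int_1^\infty|w_\infty|\le\sqrt{2\beta}\,e^{-A^2\sigma_0/2}.
\]
Fix $A$ so large that the last quantity is at most $\frac12e^{-2A\sigma_0}$ for all $\sigma_0\ge1$.
Then $\frac12|W_\infty|\le|W|\le\frac32|W_\infty|$ in $\re s\ge0$, which gives (i). Since
$\beta\le CE$ and $N_0\ge4\sigma_0$, (ii) holds as well.

On the half-lines of $\partial\Omega$, (iii) follows from (i). On the arc,
$\sigma_0\le|s|\le\sigma_0^2$, so $2^j\sigma_0\le|s|<2^{j+1}\sigma_0$ for some $0\le j\le n$. For
this $j$ we have $|s+\alpha|\le2|s|\le N_j\le A^2|s|$, and therefore
\[
 \re\frac{A^3\sigma_0^2}{s+\alpha+N_j}\ge\frac{A^3\sigma_0^2}{4N_j}
 \ge\frac{A\sigma_0^2}{4|s|}\ge\sigma .
\]
Thus $|W_\infty(s+\alpha)|\le e^{-\sigma}$, and (iii) follows.
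\end{proof}

\subsection{Bounds on the unforced plant}
Let $\psi\in L^2(-a,1)$ be such that $\Sop\psi$ is bounded, and put
\begin{equation}
 \rho:=2\|\Sop\psi\|_\infty+2a\Gamma\|\psi_-\|_{L^1}.\label{eq:rho}
\end{equation}
Extend $\psi$ to $(-a,\infty)$ by the zero-input relation
\begin{equation}
 \psi(t+1)=-\int_{-a}^1S(1,r)\psi(t+r)\,dr,\qquad t>0.\label{eq:free}
\end{equation}
This Volterra convolution equation has a unique solution, which is continuous for arguments
greater than $1$ and grows at most exponentially. Define $y$ for $t\ge-a$ by \eqref{eq:param}. It
satisfies \eqref{eq:y}, and
\begin{equation}
 y(0,t)=\psi(t),\qquad y(x,-\tau(x))=(\Sop\psi)(x),\qquad y(1,t)=0\quad(t>-a).\label{eq:data}
\end{equation}

\begin{lemma}[Crossing the sheared strip]\label{lem:strip}
The function $y_0:=y(\cdot,0)$ obeys $\|y_0\|_\infty\le\rho$.
\end{lemma}

\begin{proof}
Let $N:=\sup_{-a\le t\le0}\|y(\cdot,t)\|_{L^1}$, which is finite by \eqref{eq:param}. Take $(x,t)$
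in the strip $[0,1]\times[-a,0]$, and put $r:=t+\gamma(x)\in[-a,1+a]$. The characteristic through
$(x,t)$ contains the point $(0,r)$ if $r<0$, the point $(r,-\tau(r))$ if $0\le r\le1$, and the point
$(1,r-1-a)$ if $r>1$. At that point $y$ is given by \eqref{eq:data}.

The segment of the characteristic between the two points stays in the strip, and its extent in $x$
is at most $a$ because $\gamma'\ge1$. Along it, \eqref{eq:y} gives $|dy/dx|=|\FF y|\le\Gamma N$.
Hence, for each $t$ and almost every $x$,
\[
 |y(x,t)|\le\|\Sop\psi\|_\infty+|\psi(r)|\,\mathbf 1\{r<0\}+a\Gamma N .
\]
Integrating in $x$ and using $a\Gamma\le\frac12$, we get
$N\le2\|\Sop\psi\|_\infty+2\|\psi_-\|_{L^1}$. At $t=0$ the middle term is absent, and the claim
follows.
\end{proof}

For $t\ge0$, $y$ solves $\gamma'y_t=y_x+\FF y$, $y(1,t)=0$, along characteristics. To take its
Laplace transform, define
\[
 (R_sh)(x):=\int_x^1e^{-s(\gamma(\xi)-\gamma(x))}h(\xi)\,d\xi,\qquad
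 \|h\|_\sigma:=\|e^{-\sigma x/2}h\| .
\]

\begin{lemma}[Resolvent bound]\label{lem:res}
For $s\in\Omega$ and $h\in L^2(0,1)$,
\[
 |(R_sh)(0)|\le\sigma^{-1/2}\|h\|_\sigma,\qquad
 \|\FF R_sh\|_\sigma\le\frac{9\Gamma}{\sigma|s|}\|h\|_\sigma\le\tfrac12\|h\|_\sigma .
\]
\end{lemma}

\begin{proof}
The first bound is the Cauchy--Schwarz inequality. By Young's inequality, $R_s$ and $J$ have norm at
most $2/\sigma$ for $\|\cdot\|_\sigma$. Also $\|1\|_\sigma\le\sigma^{-1/2}$.

Next, \eqref{eq:G} holds in the weighted norm. Indeed, fix $X<1$ and alter $h$ on $(X,1)$ so that
$Jh$ drops linearly to zero on a short interval and stays zero. This does not change $\FF h$ on
$(0,X)$. Shrinking the interval gives $\int_0^X|\FF h|^2\le\Gamma^2\int_0^X|Jh|^2$. Integrate this
against $\sigma e^{-\sigma X}dX$ and add $e^{-\sigma}$ times the case $X=1$. The result is
$\|\FF h\|_\sigma\le\Gamma\|Jh\|_\sigma$.

Finally, $Y:=R_sh$ satisfies $sY=(Y'+h)/\gamma'$. An integration by parts gives
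\[
 sJY=\frac Y{\gamma'}-\frac{Y(0)}{\gamma'(0)}+J\Big(\frac{\gamma''Y}{\gamma'^2}\Big)
 +J\Big(\frac h{\gamma'}\Big).
\]
The weighted norms of the four terms are at most $2/\sigma$, $1/\sigma$, $4/\sigma^2$, and
$2/\sigma$ times $\|h\|_\sigma$. Since $\sigma\ge1$, these factors sum to at most $9/\sigma$.
\end{proof}

Define a bounded functional on $L^2(-a,1)$ by
\begin{equation}
 \Theta\psi:=-\int_{-a}^1S(1,r)\psi(r)\,dr-\int_0^1w(r)e^{-\alpha r}\psi(1-r)\,dr .
\end{equation}
By \eqref{eq:free}, $\Theta\psi$ is the limit as $t\downarrow1$ of the filtered trace
\[
 \Psi(t):=\psi(t)-\int_0^1w(r)e^{-\alpha r}\psi(t-r)\,dr .
\]
The next lemma is the key estimate: the filter removes all exponential dependence on the coupling.

\begin{lemma}[Polynomial bound on the filtered trace]\label{lem:trace}
\[
 \|e^{-\sigma_0t}\psi\|_{L^2(0,\infty)}\le C\rho,\qquad|\Theta\psi|\le CE\rho .
\]
\end{lemma}

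\begin{proof}
Let $h_0:=\gamma'y_0$, so that $\|h_0\|_\sigma\le2\rho\sigma^{-1/2}$ by Lemma~\ref{lem:strip}. For
large $\sigma$ we have $\hat y=R_s(h_0+\FF\hat y)$, and hence
\[
 \hat\psi(s)=\sum_{k\ge0}\big(R_s(\FF R_s)^kh_0\big)(0)=\hat\psi_0+\hat\psi_1+\hat\psi_2 .
\]
Here $\hat\psi_0$ and $\hat\psi_1$ are the terms $k=0$ and $k=1$, and $\hat\psi_2$ is the rest. By
Lemma~\ref{lem:res}, these functions are holomorphic in a neighborhood of $\Omega$, and on $\Omega$
\begin{equation}
 |\hat\psi_k(s)|\le\frac{C\rho}\sigma\Big(\frac\Gamma{\sigma|s|}\Big)^k,\qquad k=1,2.
 \label{eq:born}
\end{equation}

In the time domain, $\psi_0(\gamma(x))=y_0(x)$ and $\psi_0=0$ beyond $\gamma(1)$, so
$|\psi_0|\le\rho$. Likewise, for fixed $\xi\le x$, the function $e^{-s\gamma(x)}(R_sh_0)(\xi)$ is
the transform of a function bounded by $\rho$. Integrating it against $f(x,\xi)\,d\xi\,dx$ gives
$\hat\psi_1$, so $|\psi_1|\le\Gamma\rho$.

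For $\sigma\ge\sigma_0$, \eqref{eq:born} gives $|\hat\psi_1+\hat\psi_2|\le C\rho/|s|$. With
$|\psi_0|\le\rho$, the Paley--Wiener theorem yields the first claim.

For $t>1$ we have $\Psi=\Psi_0+\Psi_1+\Psi_2$, where $\hat\Psi_k(s)=W(s+\alpha)\hat\psi_k(s)$. It
suffices to bound each $\Psi_k$ by $CE\rho$ for almost every $t\in(1,1+1/\sigma_0)$. First,
$|\Psi_0|\le(1+\|w\|)\rho\le CE\rho$.

Second, invert the transform of $\Psi_1-\psi_1$ on the line $s=1+i\omega$. On this line
$1-W(s+\alpha)$ is bounded by $3$ and has $L^2$ norm at most $C\sqrt E$. Use the first bound for
$|\omega|\le E$ and the second for $|\omega|>E$. With \eqref{eq:born},
\[
 |\Psi_1(t)|\le\Gamma\rho+C\Gamma\rho\Big(\int_{-E}^E\frac{d\omega}{|1+i\omega|}
 +\sqrt E\,\Big(\int_E^\infty\frac{d\omega}{\omega^2}\Big)^{1/2}\Big)\le CE\rho .
\]

Third, $\hat\Psi_2=O(|s|^{-2})$ on $\Omega$, so its inversion contour can be moved to
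$\partial\Omega$. There $|e^{st}W(s+\alpha)|\le C$, by Lemma~\ref{lem:filter}(iii) and
$\sigma(t-1)\le1$. The arc has length at most $C\Gamma$, and on it $|\hat\psi_2|\le C\rho$. On the
half-lines $|\omega|\ge\Gamma$. Therefore
\[
 |\Psi_2(t)|\le C\Gamma\rho+C\rho\int_\Gamma^\infty\frac{\Gamma^2}{\omega^2}\,d\omega
 \le C\Gamma\rho .\qedhere
\]
\end{proof}

\subsection{Construction of the gain}
Define the time-reversed filter $\MM:L^2(-a,1)\to L^2(-a,0)$ by
\[
 (\MM\psi)(t):=\psi(t)-\int_0^1w(r)e^{\alpha r}\psi(t+r)\,dr,\qquad-a<t<0 .
\]
Since $\alpha\le\sigma_0$, Lemma~\ref{lem:filter}(ii) and Lemma~\ref{lem:trace} give, whenever
$\Sop\psi$ is bounded,
\begin{equation}
 |(\MM\psi)(t)-\psi(t)|\le\|e^{2\sigma_0r}w\|\,\|e^{-\sigma_0r}\psi(t+r)\|_{L^2(0,1)}
 \le C\sqrt E\,\big(\|\psi_-\|+\rho\big).\label{eq:M}
\end{equation}

Let $\psi\in\ker\Sop$. Then $\rho\le2a^{3/2}\Gamma\|\psi_-\|\le\|\psi_-\|$. By \eqref{eq:M} and
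\eqref{eq:small}, for small $c_0$,
\[
 \|\MM\psi-\psi_-\|\le C\sqrt{aE}\,\|\psi_-\|\le\tfrac12\|\psi_-\| .
\]
In view of \eqref{eq:iso}, $\MM$ maps $\ker\Sop$ isomorphically onto $L^2(-a,0)$. By
Lemma~\ref{lem:trace}, $|\Theta\psi|\le CE\Gamma a^{3/2}\|\MM\psi\|$ on $\ker\Sop$. Hence there is a
unique real $q\in L^2(-a,0)$ with $\Theta\psi=\langle q,\MM\psi\rangle$ on $\ker\Sop$, and
\begin{equation}
 \|q\|_{L^1}\le\sqrt a\,\|q\|\le C(aE)^2\le Cc_0^2e^{-\alpha}.\label{eq:q}
\end{equation}
The functional $\langle q,\MM\,\cdot\rangle-\Theta$ vanishes on $\ker\Sop$. By \eqref{eq:iso}, there
is a unique static gain $K$ such that
\begin{equation}
 \langle K,\Sop\psi\rangle=\langle q,\MM\psi\rangle-\Theta\psi\qquad
 \text{for all }\psi\in L^2(-a,1).\label{eq:K}
\end{equation}

For $\psi(t)=e^{st}$ we have $\MM\psi=W(-s-\alpha)e^{st}$ and
$\Theta\psi=e^sW(s+\alpha)-\varphi(1,s)$. So \eqref{eq:K} gives
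\begin{equation}
 \chi_K(s)=e^sW(s+\alpha)\big(1-Z(s)\big),\qquad
 Z(s):=\frac{e^{-s}W(-s-\alpha)}{W(s+\alpha)}\int_{-a}^0q(t)e^{st}dt .
\end{equation}
The function $Z$ is holomorphic and bounded in $\re s\ge-\alpha$, by Lemma~\ref{lem:filter}(i) and
because $w$ is supported in $[0,1]$. On the line $\re s=-\alpha$ the two values of $W$ are complex
conjugates. There, by \eqref{eq:q},
\[
 |Z(s)|\le e^{\alpha+a\alpha}\|q\|_{L^1}\le Cc_0^2\le\tfrac12
\]
for small $c_0$. The Phragm\'en--Lindel\"of principle extends this bound to the half-plane. Hence
$\mu_K\ge\frac14e^{-C\sigma_0}$, and $K$ achieves the rate $\alpha$ by Lemma~\ref{lem:test}.

By \eqref{eq:K}, $\|K\|$ is bounded in terms of $\|q\|$, $\|w\|$, $\alpha$, and
$\bar p\le G\cosh\sqrt G$. So $M$ is independent of $\varepsilon$. Finally, choose $\psi$ with
$\psi_-=0$ and $\Sop\psi=\operatorname{sign}K$, so that $\rho\le2$. Then \eqref{eq:K}, \eqref{eq:M},
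\eqref{eq:q}, and Lemma~\ref{lem:trace} give $\|K\|_{L^1}\le CE\le C_0(1+\alpha)^3G\ln G$.
\hfill$\square$

\section{Proofs of Theorems \ref{thm:generic} and \ref{thm:retarded}}\label{sec:all}
Now $\delta$ and $b_0$ are arbitrary, and constants may depend on the plant and on $\alpha$. The
open-loop characteristic function is $\chi_0(s)=\varphi(1,s)$. In the first two subsections we
increase $\alpha$, if necessary, so that $\chi_0$ has no zero on the line $\re s=-\alpha$. We write
$\zeta:=s+\alpha$. We may assume that $\chi_0$ has a zero in $\re\zeta>0$, since otherwise $K=0$
proves Theorem~\ref{thm:generic}(a).

\subsection{A polynomial compensator}

\begin{lemma}[Stabilizing polynomial]\label{lem:poly}
There are a real nonconstant polynomial $V$ and a real $K_0\in L^2(0,1)$ such that
$V(\zeta)\chi_0(s)-\langle K_0,\varphi(\cdot,s)\rangle$ has no zero in $\re\zeta\ge0$.
\end{lemma}

\begin{proof}
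\emph{Interpolation.} If $\psi\ne0$ is entire and vanishes to order exactly $k$ at $0$, then
$(\Sop\psi)(x)=\psi(x)+O(x^{k+1})$, so $\Sop\psi\ne0$. Applied to exponential polynomials, this
shows that the functions $\partial_s^k\varphi(\cdot,s)$, for distinct pairs $(k,s)$, are linearly
independent. Consequently, any finite conjugate-symmetric list of values and derivatives of
$s\mapsto\langle K_0,\varphi(\cdot,s)\rangle$ is attained by a real $K_0$.

Let $\zeta_1,\dots,\zeta_l$ be the zeros of $\chi_0$ in $\re\zeta>0$, with multiplicity, and put
\[
 \Pi(\zeta):=\prod_j\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j},\qquad\lambda:=1+\max_j|\zeta_j| .
\]
Let $\mathcal R$ be the finite-dimensional space of real strictly proper rational functions with
denominator $\prod_j(\zeta-\zeta_j)$, with any norm $|\cdot|_{\mathcal R}$. For
$\varrho\in\mathcal R$, interpolate at the finitely many zeros of $\chi_0$ in
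$\re\zeta\ge-12\lambda$. This gives $K_0$, linear in $\varrho$, such that
\[
 F:=\varrho+Q,\qquad Q:=\langle K_0,\varphi\rangle/\chi_0,
\]
has no pole in that half-plane.

The function $e^{-s}\langle K_0,\varphi\rangle$ is the Laplace transform of an $L^2$ function
supported in $[0,1+a]$, and $e^{-s}\chi_0\to1$. So $F$ lies in the Hardy space $H^2$ of the
half-plane. By the Paley--Wiener theorem and finite dimensionality,
\[
 F(\zeta)=\int_0^\infty\check F(t)e^{-\zeta t}dt,\qquad
 \|e^{12\lambda t}\check F\|\le C|\varrho|_{\mathcal R}.
\]

\emph{Approximation.} For $T>0$ and $n\ge1$, let $V_0(\zeta):=(1+T\zeta/n)^n$. Decompose
$V_0/\Pi=V_1+\varrho$, where $V_1$ is a real polynomial of degree $n$ and $\varrho\in\mathcal R$.
Since $|V_0|\le e^{\lambda T}$ for $|\zeta|\le\lambda$, we have
$|\varrho|_{\mathcal R}\le Ce^{\lambda T}$, with $C$ independent of $T$ and $n$. Take $K_0$ and $F$
corresponding to this $\varrho$.

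Let $V_2$ be the Taylor polynomial of degree $n-1$ at $0$ of
$\int_0^{T/6}\check F(t)e^{-\zeta t}dt$. For $\re\zeta\ge0$ we have
$|V_0|\ge\max\{1,(T|\zeta|/n)^n\}$. Using $n!\ge(n/e)^n$, we obtain
\[
 |F-V_2|\le\int_{T/6}^\infty|\check F|+\|\check F\|_{L^1}\frac{(T|\zeta|/6)^n}{n!}
 \le C\big(e^{-\lambda T}+e^{\lambda T}(e/6)^n\big)|V_0| .
\]
Choose first $T$ and then $n$ so large that the right side is at most $\frac12|V_0|$. The polynomial
$V:=V_1+V_2$ has degree $n$, and
\[
 V\chi_0-\langle K_0,\varphi\rangle=\frac{\chi_0}\Pi\,\big(V_0+\Pi\,(V_2-F)\big).
\]
In $\re\zeta\ge0$ the first factor has no zero by the choice of $\Pi$, and the second has none
because $|\Pi|\le1$.
\end{proof}

\subsection{Static realization}
Let $c(x,\cdot)=0$ on $[1-\eta_0,1]$. By \eqref{eq:m}, $m(\cdot,s)$ is constant on this interval, so
\begin{equation}
 \varphi(1-t,s)=e^{-st}\chi_0(s),\qquad0\le t\le\eta_0 .\label{eq:line}
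\end{equation}
We replace $\zeta$ in $V$ by
\[
 D_N(\zeta):=N\,D_1(\zeta/N),\qquad D_1(\zeta):=2\Big(1-\int_0^1e^{-\zeta t}dt\Big).
\]
In $\re\zeta\ge0$, the function $D_1$ vanishes only at $0$, equals $\zeta+O(\zeta^2)$ near $0$, and
tends to $2$ at infinity. Hence $|D_N(\zeta)|\ge c_1\min\{|\zeta|,N\}$ there, for some $c_1>0$.
Moreover $D_N(\zeta)\to\zeta$ locally uniformly as $N\to\infty$.

Consider $X_N:=V(D_N)\chi_0-\langle K_0,\varphi\rangle=\chi_0\,(V(D_N)-Q)$ in $\re\zeta\ge0$. For
large $|\zeta|$, $\chi_0\ne0$ and $Q$ is bounded. Since $V$ is nonconstant, there is $R$ such that
$X_N\ne0$ whenever $|\zeta|\ge R$ and $N\ge R$. For $|\zeta|\le R$, $X_N$ converges uniformly to the
zero-free function of Lemma~\ref{lem:poly}. So $X_N$ has no zero in $\re\zeta\ge0$ for large $N$.

Take $N$ so large that also $V(2N)\ne0$ and $n/N\le\eta_0$, where $n=\deg V$. Expanding the powers
of $D_N$ gives
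\[
 V(D_N(\zeta))=V(2N)\Big(1-\int_0^{\eta_0}k(t)e^{-st}dt\Big),
\]
with $k$ real, bounded, and supported in $[0,n/N]$. Put $K(x):=k(1-x)+K_0(x)/V(2N)$. By
\eqref{eq:line}, $\chi_K=X_N/V(2N)$. Lemma~\ref{lem:test} now proves
Theorem~\ref{thm:generic}(a).

\subsection{Openness and density}
Let $\mathcal O$ be the set of continuous $c$ for which some $\chi_K$ has no zero in
$\re s\ge-\alpha$. By the preceding subsection, it contains every $c$ that vanishes near $x=1$, so
it is $L^2$-dense.

The kernels $f$ and $g$ are linear in $c$, and $|f(x,\xi)|+|g(x)|\le C\|c(x)\|_H$. For
$\re s\ge-\alpha$, the exponentials in \eqref{eq:m} are bounded by $e^{\alpha(1+a)}$. By Gronwall's
inequality, $m(x,s)$ depends continuously on $c\in L^2$, uniformly in $x$ and in $\re s\ge-\alpha$.
For fixed $K$ the same is then true of
\[
 e^{-s}\chi_K(s)=m(1,s)-\int_0^1K(x)e^{-s(1-x)}m(x,s)\,dx .
\]
So the inequality $\mu_K>0$ persists under small $L^2$ perturbations of $c$, and $\mathcal O$ is
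open. With Lemma~\ref{lem:test}, this proves Theorem~\ref{thm:generic}(b).\hfill$\square$

\subsection{Retarded feedback}
Evaluated at time $t+a$ with $t>0$, the feedback \eqref{eq:retarded} reads
$y(1,t)=\langle K^\sharp,y(\cdot,t)\rangle$. Insert \eqref{eq:param} on both sides and substitute
$r=\gamma(x)$. By \eqref{eq:Ksharp} all integral terms cancel, leaving $\psi(t+1+a)=0$. By
\eqref{eq:param}, $y(\cdot,t)=0$ for $t\ge1+a$. Since $u(x,t)=y(x,t-\tau(x))$, and by
\eqref{eq:mildv}, both $u(t)$ and $v(t)$ vanish for $t\ge1+2a$. This proves
Theorem~\ref{thm:retarded}.\hfill$\square$

\section{Example: Constant Reduced Kernel}\label{sec:example}
Take $\Lambda=\nu=1$, $d=\theta=0$, $b_0=0$, $\bar\varepsilon=0$, $D=2$, and $c\equiv G\ge3$. Let
$b=b(z)$ be smooth, supported in $(0,1)$, and of integral one. Then $\Phi(x,\xi)$ is the shift by
$x-\xi$, so $f\equiv G$ and $\FF=GJ$. Thus $G$ is a coupling strength, $a=\delta$, and
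Theorem~\ref{thm:main} applies for $\delta<c_0/(G\ln G)$. We say that a gain \emph{stabilizes} if all
solutions tend to zero.

\begin{proposition}\label{prop:example}
For this plant the following hold.
\begin{enumerate}
\item[(a)] If $\delta=1$ and $G\ge\pi^2$, no static gain stabilizes.
\item[(b)] There are absolute constants $\delta_0,G_0>0$ such that, if $G\ge G_0$ and one static gain
stabilizes at two ratios $0<\delta_1<\delta_2\le\delta_0$, then
$\delta_2-\delta_1\le e^{-\sqrt G/2}$.
\end{enumerate}
\end{proposition}

The gain of \cite{K} stabilizes for all sufficiently small $\delta$. For $G\ge G_0$, part (b) shows
that it fails for every $\delta\in(e^{-\sqrt G/2},\delta_0]$. So no sharper analysis of that gain,
or of any other $\delta$-independent gain, can give the threshold \eqref{eq:Delta}.

The proof uses the Titchmarsh--Cartwright factorization (\cite{T}, \cite[Lecture~17]{L}). Let
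$F(s)=\int e^{sr}d\mu(r)$, where $\mu$ is a compactly supported measure and $F(0)\ne0$. Let $s_j$ be
the zeros of $F$, and let $\kappa$ be the midpoint of the convex hull of the support of $\mu$. Then,
locally uniformly,
\begin{equation}
 F(s)=F(0)\,e^{\kappa s}\lim_{R\to\infty}\prod_{|s_j|<R}(1-s/s_j).\label{eq:product}
\end{equation}
If $K$ stabilizes, Lemma~\ref{lem:test} shows that $\chi_K$ has this form with $\re s_j<0$. By
\eqref{eq:chi}, the zeros are conjugate-symmetric, $\chi_K(0)>0$, and $\kappa\ge(1-\delta)/2$. If
there are no zeros, then $\kappa=1$.

Put $L:=\sqrt G$ and $P(\lambda):=e^\lambda-\int_0^1K(x)e^{\lambda x}dx$. Equation \eqref{eq:m} becomes
\begin{equation}
 s\varphi=\varphi_x+L^2\int_0^xe^{-\delta s(x-\xi)}\varphi(\xi,s)\,d\xi,\qquad\varphi(0,s)=1.
 \label{eq:ex}
\end{equation}

\begin{proof}[Proof of (a)]
For $\delta=1$, the solution of \eqref{eq:ex} is $\cosh\lambda x+(s/\lambda)\sinh\lambda x$, where
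$\lambda^2=s^2-G$. Write $P(\lambda)=P_e(\lambda^2)+\lambda P_o(\lambda^2)$, with $P_e,P_o$ real
entire functions. Then
\[
 \chi_K(s)=P_e(s^2-G)+sP_o(s^2-G).
\]
Suppose that $K$ stabilizes. By \eqref{eq:product}, $|\chi_K(-s)|<|\chi_K(s)|$ for $\re s>0$. Hence,
for $|\omega|\le L$ and $s=\sqrt{G-\omega^2}$,
\begin{equation}
 \re P(i\omega)=P_e(-\omega^2)=\tfrac12\big(\chi_K(s)+\chi_K(-s)\big)>0 .\label{eq:pos}
\end{equation}

We claim that $P$ has no zero in $\re\lambda\ge0$. By \eqref{eq:pos}, $P(0)>0$. If $P(i\omega)=0$
with real $\omega\ne0$, then $P_e$ and $P_o$ both vanish at $-\omega^2$. So $\chi_K$ vanishes at both
square roots of $G-\omega^2$, which is impossible. If $P(\lambda)=0$ with $\re\lambda>0$, let $s$ be
the square root of $\lambda^2+G$ with $\re s>0$. It lies in the same quadrant as $\lambda$, so
$|s+\lambda|\ge|s-\lambda|$. But $\chi_K(\pm s)=(\pm s-\lambda)P_o(\lambda^2)$, which contradicts
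$|\chi_K(-s)|<|\chi_K(s)|$.

Now apply \eqref{eq:product} to $P$. Here $\kappa\ge\frac12$, and $\kappa=1$ if $P$ has no zeros.
Each factor has increasing argument along the imaginary axis. So the continuous argument with
$\arg P(0)=0$ obeys $\arg P(iL)>L/2$. By \eqref{eq:pos}, $\arg P(iL)<\pi/2$. Hence $G<\pi^2$.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Dependence on $\delta$.} Put $\Xi:=-\re P'(iL)$. By \eqref{eq:m}, $m$ depends on $(s,\delta)$
only through $(1+\delta)s$, and $m(x,0)=\cos Lx$. Differentiating $\varphi=e^{sx}m$ at $s=0$ shows
that $(\chi_K'(0)+\Xi)/(1+\delta)$ is independent of $\delta$.

For a stabilizing gain and $\delta<1$, \eqref{eq:product} shows that
$e^{-(1-\delta)s/2}\chi_K(s)$ has nonnegative Taylor coefficients. So the derivatives
$M_k:=\chi_K^{(k)}(0)$ satisfy
\begin{equation}
 M_{k+1}\ge\tfrac12(1-\delta)M_k>0 .\label{eq:moments}
\end{equation}
In particular, $\chi_K'(0)>0$ at $\delta_1$. From now on all quantities are taken at
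$\delta=\delta_2$, with $\delta_0\le\frac15$. The invariance above gives
\begin{equation}
 (1+\delta_1)M_1\ge(\delta_2-\delta_1)\,\Xi .\label{eq:gap}
\end{equation}
It therefore suffices to prove that $\Xi\ge2e^{L/2}M_1$.

\emph{Laurent expansions.} Let $L':=L/(1+\delta)$, $s=L'(\mu+1/\mu)$, and
$\lambda(\mu):=L'(\mu-\delta/\mu)$. Then $\delta s+\lambda=L\mu$ and $s-\lambda=L/\mu$, and
substitution in \eqref{eq:ex} verifies
\[
 (\mu-1/\mu)\,\varphi(x,s)=\mu e^{\lambda(\mu)x}-\mu^{-1}e^{\lambda(1/\mu)x}.
\]
For $\mu\ne0$, expand $P(\lambda(\mu))=\sum_nP_n\mu^n$ and $(\mu-1/\mu)\chi_K(s)=\sum_nX_n\mu^n$.
The coefficients are real and decay faster than any exponential, and $X_n=P_{n-1}-P_{-n-1}$. Since
$\lambda(-\delta/\mu)=\lambda(\mu)$, we also have $P_{-n}=(-\delta)^nP_n$. Thus
\begin{equation}
 X_{2j}=P_{2j-1}+\delta^{2j+1}P_{2j+1},\qquad j\ge1.\label{eq:rec}
\end{equation}
Differentiate $P(\lambda(\mu))$ at $\mu=i$, where $\lambda=iL$ and $\lambda'=L'(1-\delta)$. Taking
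real parts gives
\begin{equation}
 L'(1-\delta)\,\Xi=\sum_{j\ge1}(-1)^j(2j-1)(1-\delta^{2j-1})P_{2j-1}.\label{eq:Xi}
\end{equation}

Let $t_k:=M_{2k-1}(L')^{2k-1}/(2k-1)!>0$. Since
$(\mu-1/\mu)(\mu+1/\mu)^{2k-1}=\frac1{2k}\mu\partial_\mu(\mu+1/\mu)^{2k}$,
\[
 X_{2j}=\sum_{k\ge j}\frac jk\binom{2k}{k+j}t_k,\qquad\text{so that}\quad0\le X_{2j}\le jX_2 .
\]
By \eqref{eq:rec}, $P_*:=\sup_j|P_{2j-1}|/j$ satisfies $P_*\le X_2+2\delta^3P_*$, so $P_*\le2X_2$.
Using \eqref{eq:rec} again,
\[
 \big|(1-\delta^{2j-1})P_{2j-1}-X_{2j}\big|\le4j\,\delta^{2j-1}X_2 .
\]
Hence the right side of \eqref{eq:Xi} is at least $\sum_j(-1)^j(2j-1)X_{2j}-C\delta X_2$, with $C$
absolute.

\emph{Summation.} We use the identities
\[
 \sum_{j\ge1}(-1)^jj\binom{2k}{k+j}=-\binom{2k-2}{k-1},\qquad
 \sum_{j\ge1}(-1)^jj^2\binom{2k}{k+j}=-\mathbf 1\{k=1\}.
\]
The first sum telescopes after two applications of Pascal's rule. The second is, up to sign, half of
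a difference of order $2k$ of a quadratic polynomial. Let $C_k=\frac1{k+1}\binom{2k}k$ be the Catalan
numbers, and put $\Sigma:=\sum_{k\ge1}C_{k-1}t_k$. Then
\[
 \sum_{j\ge1}(-1)^j(2j-1)X_{2j}=\Sigma-2t_1,\qquad X_2=\sum_{k\ge1}C_kt_k\le4\Sigma .
\]
For small $\delta_0$ it follows that $L'(1-\delta)\Xi\ge\frac12\Sigma-2t_1$. By \eqref{eq:moments}
and $\frac12(1-\delta)L'\ge L/3$,
\[
 (1-\delta)\,\Xi\ge M_1\Big(\frac12\sum_{k\ge1}\frac{(L/3)^{2k-2}}{(2k-1)\,(k-1)!\,k!}-2\Big).
\]
By Stirling's formula, the term with $k-1=\lfloor L/3\rfloor$ is at least a constant times
$L^{-3}e^{2L/3}$. So $\Xi\ge2e^{L/2}M_1$ for large $L$, and \eqref{eq:gap} completes the proof.
\end{proof}

\section{Concluding Remarks}
The separation of time scales that the pair requires depends on the information given to the
controller. A static gain chosen without knowledge of $\delta$ may require an exponentially wide
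separation. With $\delta$ known and $b_0=0$, a speed ratio of order $G\ln G$ suffices for every
plant, and a generic plant needs no separation. With measurements of $u$ retarded by at most the
transit time of $v$, no plant of the class needs any.

These are nominal results. Proposition~\ref{prop:example}(b) shows that, in the example, every static
gain is sensitive to errors in a small $\delta$ when the coupling is strong.
Theorem~\ref{thm:generic} gives no bound on the gain.

Two questions remain open. We do not know whether the order $1/(G\ln G)$ is optimal for
$\delta$-dependent gains. Nor do we know whether a plant with $\delta<\min\Lambda$ can fail to be
statically stabilizable, since the obstruction in Proposition~\ref{prop:example}(a) occurs at equal
speeds.

\appendix
\section*{Appendix}

\begin{lemma}[Parametrization by the outflow trace]\label{lem:param}
There is a real kernel $p$, with $|p|\le\bar p$, such that for every $t_0$ and every
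$\psi\in L^2_{\rm loc}([t_0,\infty))$, formula \eqref{eq:param} gives the unique locally square
integrable solution of \eqref{eq:y} on $[0,1]\times[t_0,\infty)$.
\end{lemma}

\begin{proof}
Insert $\psi(t+\gamma(x))$ for $y$ in the integral term of \eqref{eq:y}. Substitute
$r=\gamma(x)-\gamma(\eta)+\gamma(\xi)$ for $\xi$ in the term with $f$, and $r=\gamma(x)-\gamma(\eta)$
for $\eta$ in the term with $g$. Since $\gamma'\ge1$, the result is
$\int_0^{\gamma(x)}p_0(x,r)\psi(t+r)\,dr$, with $|p_0|\le\|f\|_\infty+\|g\|_\infty$. The further
successive approximations have the kernels
\[
 p_{n+1}(x,r)=-\int_0^x\!\!\int_0^\eta f(\eta,\xi)\,p_n\big(\xi,r-\gamma(x)+\gamma(\eta)\big)\,d\xi\,d\eta .
\]
By induction, $p_n(x,\cdot)$ is supported in $[0,\gamma(x)]$ and bounded by
$(\|f\|_\infty+\|g\|_\infty)\|f\|_\infty^nx^{2n}/(2n)!$. Take $p:=\sum_np_n$.

For the difference of two solutions and any $R>t_0+\gamma(1)$, let $N(x)$ be its $L^2$ norm over
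$t_0<t<R-\gamma(x)$. Then $N(x)\le\|f\|_\infty\int_0^x\int_0^\eta N(\xi)\,d\xi\,d\eta$, so $N=0$.
\end{proof}

\begin{lemma}[Well-posedness]\label{lem:wp}
Under Assumption~\ref{as}, the plant with the feedback \eqref{eq:static} or \eqref{eq:retarded} has a
unique mild solution. For every $T$,
\[
 \sup_{t\le T}\big(\|u(t)\|+\|v(t)\|\big)+\|\psi\|_{L^2(0,T)}\le C_T\big(\|u_0\|+\|v_0\|\big),
\]
where $C_T$ depends on $\varepsilon$ only through a bound on the $L^2$ norm of the gain.
\end{lemma}

\begin{proof}
For $(u,\psi)\in C([0,T];L^2(0,1))\times L^2(0,T)$, put
$N(t):=\sup_{t'\le t}\|u(t')\|+\|\psi\|_{L^2(0,t)}$. Define $v$ by \eqref{eq:mildv} and $U$ by the
feedback. Then
\[
 \|v(t)\|\le C\big(\|v_0\|+N(t)\big),\qquad\|U\|_{L^2(0,t)}^2\le C\int_0^tN^2 .
\]
The function $v$ is continuous in time with values in $L^2$. For continuous $v_0,u,\psi$ this follows
from the strong continuity of $\Phi$ and dominated convergence, and in general it follows by density.

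Now \eqref{eq:mildu} defines a new pair $(u,\psi)$ in the same space. By Minkowski's inequality, its
norm $\tilde N$ satisfies
\[
 \tilde N(t)^2\le C\big(\|u_0\|^2+\|v_0\|^2\big)+C\int_0^tN(t')^2dt',\qquad t\le T .
\]
The map is affine, and differences satisfy the same inequality without the data term. Picard
iteration gives a unique fixed point, and Gronwall's inequality gives the bound. The constants
involve $\Phi$ only through $M_\Phi$.
\end{proof}

\end{document}
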